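# A Converse to the Universal Theorem on Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The average entropic error of a noiseless dichotomy machine with d parameters behaves as d/t after t examples, whatever the architecture and the input distribution. This paper determines which other losses have a universal learning curve. If the machine is, to first order, a collection of d separate thresholds, every loss has one. For every other regular machine, the entropic loss is essentially the only loss whose asymptotic learning curve is unaffected by small changes of the input distribution. It follows that exactly one randomized voting rule has a universal probability of error, which is d/(2t log 2). It also follows that the coefficients of any k independent non-entropic losses can be varied independently when d ≥ 2k.*

**Keywords**—Learning curve, Entropic error, Universal theorem, Voting rule, Poisson hyperplane, Characterization of entropy.

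## 1. INTRODUCTION

The error of a machine trained on $t$ noiseless examples is typically of order $1/t$, and its coefficient has been studied by several methods. Statistical mechanics gives the value $0.62d$ for a large perceptron with $d$ parameters (Györgyi & Tishby, 1990; Opper & Haussler, 1991). Information theory gives general upper and lower bounds (Haussler, Kearns, & Schapire, 1994). Amari, Fujita, and Shinomoto (1992) treated general machines under the annealed approximation, and Ikeda and Amari (1996) applied stochastic geometry to the set of parameters consistent with the examples.

Amari (1993) found that the coefficient is exactly $d$ for every regular machine and input distribution if the error is measured by the entropic loss. He conjectured a universal theorem for the probability of error as well. This raises a more basic question, which does not seem to have been considered: which losses have a universal learning curve?

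The known characterizations of the logarithmic loss do not answer it. Those based on the chain rule (Aczél & Daróczy, 1975) assume an identity for each probability vector, whereas a learning curve supplies only one average for each learning problem. The characterization by data processing (Jiao, Courtade, Venkat, & Weissman, 2015) needs at least three labels and is false for dichotomies. Indeed, when $d=1$ every loss is universal.

The present paper answers the question for each regular machine separately. Apart from machines which decompose into one-parameter machines, universality forces the entropic loss. The reduction to a Poisson process used below is a standard device in nonregular estimation (Ibragimov & Has'minskii, 1981; Chernozhukov & Hong, 2004), and the limiting polytope is a classical object (Schneider & Weil, 2008, chap. 10). The new step is to recover the entropy function from averages over this polytope.

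## 2. MAIN RESULT

Let the signal $x$ range over a bounded open set $X\subset\mathbf R^n$ and the parameter $w$ over a compact set $W\subset\mathbf R^d$. The machine outputs $1$ if $f(x,w)>0$ and $-1$ otherwise. The true parameter $w_0$ is an interior point of $W$. Signals are drawn independently from an *input density* $p$, continuous and positive on $\bar X$, and are labeled by $w_0$. The prior density $q$ is continuous and positive on $W$.

The *admissible set* consists of those $w$ which reproduce the first $t$ labels. Let $Z_t$ be its prior measure. Then

$$z_t=Z_{t+1}/Z_t$$

is the posterior probability given to the correct label of the next signal.

Let $B$ be the smooth part of the true decision boundary. It consists of the $x\in X$ such that $f$ is $C^1$ near $(x,w_0)$, $f(x,w_0)=0$, and $\nabla_xf(x,w_0)\ne0$. On $B$ we put

$$v(x)=\nabla_wf(x,w_0),\qquad m(dx)=\frac{\sigma(dx)}{|\nabla_xf(x,w_0)|},$$

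where $\sigma$ is surface area. The machine, with its true parameter, is called *regular* if the following conditions hold.

* **(R1)** The function $f$ is Lipschitz on $\bar X\times W$. For each $w\neq w_0$, some $x\in X$ satisfies $f(x,w)f(x,w_0)<0$.
* **(R2)** $\lim_{a\downarrow0}(2a)^{-1}\operatorname{vol}\{x\in X:|f(x,w_0)|\le a\}=m(B)<\infty$.
* **(R3)** The vectors $v(x)$, $x\in B$, span $\mathbf R^d$.

Thus the true parameter is identifiable, the nonsmooth part of the boundary is negligible, and no parameter is redundant. Discrete symmetries of a network can be removed by restricting $W$.

A regular machine is *separable* if the vectors $v(x)$ all lie on $d$ lines through the origin, and *coupled* otherwise. A machine made of $d$ thresholds acting on disjoint regions is separable. The perceptron

$$f(x,w)=\xi+w\cdot x',\qquad x=(\xi,x')\in(-1,1)^{d+1},\quad w_0=0,$$

is coupled for all $d\ge2$.

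A *loss* is a real Borel function $\ell$ on $(0,1]$ with $\ell(1)=0$. We assume that it is continuous almost everywhere, that $\ell(1-)$ exists, and that $z^\gamma\ell(z)$ is bounded for each $\gamma>0$. Its learning curve is $\langle\ell(z_t)\rangle$, where $\langle\cdot\rangle$ denotes expectation. Its *uncertainty function* is

$$\phi(z)=z\ell(z)+(1-z)\ell(1-z),\qquad 0<z<1.$$

This function is bounded and symmetric about $1/2$, and $\phi(0+)$ exists. We set $\phi(0)=\phi(1)=0$.

The entropic loss $-\log z$ has the uncertainty function

$$h(z)=-z\log z-(1-z)\log(1-z).$$

The error $1-z$ of the Gibbs algorithm has $\phi=2z(1-z)$. The error of the Bayes algorithm, which follows the posterior majority, has $\phi=\min(z,1-z)$.

### 2.1. Converse Theorem

*For every regular machine, loss and input density, the limit*

$$C_\ell(p)=\lim_{t\to\infty}t\langle\ell(z_t)\rangle$$

*exists. It does not depend on the prior, and it depends on $\ell$ only through $\phi$.*

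*(a) If the machine is separable, then $C_\ell(p)=2d\int_0^1\phi(z)\,dz$ for every $p$.*

*(b) If the machine is coupled, the following are equivalent.*

1. *$C_\ell(p)$ is the same for all input densities.*
2. *$C_\ell(p)$ is constant on some nonempty set of input densities which is open in the uniform norm.*
3. *$\phi=ch$ almost everywhere, for some constant $c$.*

*In this case $C_\ell(p)=cd$.*

In particular, the coefficient of the Gibbs error depends on the input density for every coupled machine. Amari's conjecture, read as saying that this coefficient depends on $d$ alone, therefore fails for each $d\ge2$.

### 2.2. Consequences

A loss is *proper* if $z\ell(z')+(1-z)\ell(1-z')\ge\phi(z)$ for all $z,z'\in(0,1)$.

COROLLARY 1. *For a coupled machine, the only proper losses whose coefficient is independent of $p$ are $-c\log z$, $c\ge0$.*

A *voting rule* outputs, with probability $g(z)$, a label whose posterior probability is $z$. Here $g:[0,1]\to[0,1]$ is piecewise continuous, $g(1)=1$, and $g(z)+g(1-z)=1$. Examples are the Gibbs algorithm, the Bayes algorithm, and the majority of several Gibbs machines. The universal theorem for the probability of error does hold for one such rule.

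COROLLARY 2. *For every regular machine and input density, the voting rule*

$$g^*(z)=\frac{1}{1-2z}\left\{\frac{h(z)}{2\log2}-z\right\},\qquad g^*(\tfrac12)=\tfrac12,$$

*has average probability of error asymptotic to $d/(2t\log2)$. For any one coupled machine, a voting rule whose coefficient is independent of $p$ equals $g^*$ almost everywhere.*

There are no hidden relations among several learning curves either, linear or nonlinear.

COROLLARY 3. *Let $\ell_1,\dots,\ell_k$ be losses such that $h,\phi_1,\dots,\phi_k$ are linearly independent in $L^1(0,1)$. There is $\delta>0$ such that, for every $d\ge2k$, the vectors $(C_{\ell_1},\dots,C_{\ell_k})$ attained by regular machines with $d$ parameters cover a ball of radius $\delta d$.*

For example, there are two learning problems with four parameters which the Gibbs and Bayes errors rank in opposite orders.

## 3. FUNDAMENTAL CONCEPTS AND A SKETCH OF PROOF

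In the coordinates $u=t(w-w_0)$, an example near $B$ imposes an almost linear constraint. This leads to the following model.

Call a finite measure $\mu$ on $\mathbf R^d$ *nondegenerate* if its support is bounded and spans $\mathbf R^d$. Let $\{(v_i,s_i)\}$ be a Poisson process with intensity $\mu(dv)\,ds$. The hyperplanes $s_i+v_i\cdot u=0$ have a translation-invariant law, and the cell containing the origin is

$$K=\{u:1+v_i\cdot u/s_i\ge0\text{ for all }i\}.$$

The measure belonging to a machine and an input density is $\mu_p$, the image of $p(x)m(dx)$ under $v$. It is nondegenerate by (R1)–(R3).

For any convex body $K$, let $F(s)=|K\cap\{v\cdot u\le s\}|/|K|$, where $|\cdot|$ denotes volume. If $v\ne0$, then $F$ has a positive continuous derivative where $0<F<1$. Writing $Q$ for its inverse, we put

$$G(K,v)=\int\phi(F(s))\,ds=\int_0^1\phi(z)Q'(z)\,dz,\qquad G(K,0)=0. \tag{3.1}$$

For the random cell we define

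$$C(\mu)=\Big\langle\int G(K,v)\,\mu(dv)\Big\rangle .$$

Three properties follow directly.

*Invariance.* Since $G(K,av)=|a|G(K,v)$, the value $C(\mu)$ depends only on the measure which $|v|\mu(dv)$ induces on the lines through the origin. It is unchanged if $\mu$ is transformed by an invertible linear map or multiplied by a positive constant.

*Additivity.* If $\mu=\mu_1\oplus\mu_2$ is carried by two complementary coordinate subspaces, then $K=K_1\times K_2$ and $C(\mu)=C(\mu_1)+C(\mu_2)$.

*Dimension one.* If $\mu=\delta_1$, then $K$ is an interval of mean length $2$, so $C(\mu)=2\int_0^1\phi$.

We first prove that $C_\ell(p)=C(\mu_p)$. By concentrating the input density, any coupled machine can then be reduced to the planar measures

$$\mu_\lambda=\sum_{j=1}^3\lambda_j\delta_{n_j},\qquad n_1=(1,0),\quad n_2=(0,1),\quad n_3=(1,1),\quad\lambda_j>0. \tag{3.2}$$

Their cells are intersections of three strips. If $C(\mu_\lambda)$ is constant, inversion of a Laplace transform gives a differential equation in the widths of the strips. We examine this equation where the third strip is just narrow enough to cut two opposite corners off the rectangle formed by the other two. The effects of the two corners taken singly cancel. Their joint effect determines $z(1-z)\phi''(z)$, which must be constant, as it is for $h$.

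## 4. PROOF OF THE THEOREM

The letters $M$ and $\kappa$ denote positive constants which may change from line to line.

LEMMA 1. *We have $t\langle\ell(z_t)\rangle\to C(\mu_p)$. For the entropic loss the limit is $d$.*

*Proof.* Attach to a signal $x$ the number $s=tf(x,w_0)$, and let $\Theta_t$ be $t$ times the law of $(x,s)$. On each set $\bar X\times[-a,a]$, the measure $\Theta_t$ converges weakly to $p(x)m(dx)\,ds$. Near a point of $B$ this follows by taking $f(\cdot,w_0)$ as a coordinate, and (R2) shows that no mass remains elsewhere. Condition (R2) also gives $\Theta_t\{|s|\le a\}\le Ma$ for all $a$ and $t$.

*Step 1: Size of the admissible set.* Let $A_t$ be the admissible set in the coordinates $u$, and let $R_t=\sup_{u\in A_t}|u|$. By the Lipschitz condition, $A_t$ contains the ball about the origin of radius $\rho_t=\kappa\min(1,|s_1|,\dots,|s_t|)$. We claim that, uniformly in $t$,

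$$\operatorname{Prob}\{\rho_t<a\}\le Ma,\qquad \operatorname{Prob}\{R_t>a\}\le Me^{-\kappa a}. \tag{4.1}$$

The first inequality is a union bound.

For the second, (R3) and compactness provide $\delta>0$ and a finite covering of the unit sphere by caps with the following property. Each cap has a sign $\varsigma$ and a neighborhood $O$ of a point of $B$ such that

$$\varsigma\,\nabla_wf(x,w)\cdot e\ge\kappa$$

for $e$ in the cap, $x\in O$, and $|w-w_0|\le\delta$. An example in $O$ with $-\kappa a/t<\varsigma f(x,w_0)<0$ excludes all $w_0+re$ with $e$ in the cap and $a/t\le r\le\delta$. When $a/t\le\delta$, the probability of such an example is at least a constant times $a/t$. Hence all parameters with $a/t\le|w-w_0|\le\delta$ are excluded, except with probability $Me^{-\kappa a}$.

By (R1), the compact set $\{|w-w_0|\ge\delta\}$ is covered by finitely many neighborhoods, each excluded by every example in some nonempty open set. It is therefore excluded except with probability $Me^{-\kappa t}$. Since $R_t\le t\operatorname{diam}W$, this proves (4.1). The same argument, with linear constraints, gives (4.1) for the corresponding radii $\rho$ and $R$ of $K$.

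*Step 2: Passage to the limit.* Regard $z_t$ as a function of the new example $(x,s)$, so that

$$t\langle\ell(z_t)\rangle=\Big\langle\int\ell(z_t)\,d\Theta_t\Big\rangle .$$

We have $z_t=1$ unless $|s|\le MR_t$, and always $z_t\ge\kappa\{\min(\rho_t,|s|)/R_t\}^d$. Taking $\gamma=1/(8d)$ in the growth condition on $\ell$, we obtain

$$\Big\langle\int\ell(z_t)^2\,d\Theta_t\Big\rangle\le M\big\langle R_t^{5/4}\rho_t^{-1/4}+R_t\big\rangle . \tag{4.2}$$

This is bounded, by (4.1) and the Schwarz inequality. Moreover, $\langle\Theta_t\{a<|s|\le MR_t\}\rangle\to0$ uniformly in $t$ as $a\to\infty$. The same estimates hold for $K$. We may thus restrict the new example to $|s|\le a$, and by (4.2) it suffices to prove that $\ell(z_t)$ converges in distribution under this conditioning.

The training points $(x_i,s_i)$ converge in distribution to the Poisson process with intensity $p(x)m(dx)\,ds$ (Resnick, 1987, chap. 3). By Skorokhod's representation, we may suppose that the points in bounded ranges of $s$, and the new example, converge almost surely. The limiting signals lie in $B$. Hence each function $f(x_i,w_0+u/t)/f(x_i,w_0)$ converges to its affine limit $1+v_i\cdot u/s_i$, uniformly on bounded sets.

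Only finitely many constraints affect a given ball. Together with (4.1), this shows that for each $0<\eta<1$,

$$(1-\eta)K\subset A_t\subset(1+\eta)K$$

with probability tending to one. Also $q(w_0+u/t)\to q(w_0)$ uniformly on bounded sets. Thus $z_t$ converges in probability to the fraction $z$ of $K$ which lies on the same side of the new hyperplane as the origin.

Almost surely, either this hyperplane misses $K$, or $z\in(0,1)$ is a point of continuity of $\ell$. In the former case $z_t=1$ with probability tending to one. Therefore

$$t\langle\ell(z_t)\rangle\to\Big\langle\iint\ell(z)\,ds\,\mu_p(dv)\Big\rangle . \tag{4.3}$$

*Step 3: Symmetrization.* Let $K_u$ be the cell containing $u$. Then $K_u-u$ has the law of $K$, so for any measurable $\Psi\ge0$,

$$\Big\langle\frac1{|K|}\int_K\Psi(K-u)\,du\Big\rangle=\int\Big\langle\frac{1\{-u\in K\}\Psi(K)}{|K|}\Big\rangle du=\langle\Psi(K)\rangle .$$

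We may therefore replace the origin in (4.3) by a uniform point of $K$. If a hyperplane divides $K$ into fractions $z$ and $1-z$, this point lies in the first part with probability $z$. So $\ell$ is replaced by $\phi$, and the limit is $C(\mu_p)$.

Finally, (4.1) gives

$$\sum_{i<t}\langle-\log z_i\rangle=-\langle\log Z_t\rangle=d\log t+O(1).$$

The limit for the entropic loss must therefore be $d$, which is Amari's theorem. ∎

LEMMA 2. *Let $\mu$ be nondegenerate.*

*(i) If $\mu_k\to\mu$ weakly, with supports in a fixed bounded set, then $C(\mu_k)\to C(\mu)$.*

*(ii) If $b(v)$ is bounded and measurable, then $C((1+\theta b)\mu)$ is analytic in $\theta$ near $0$.*

*Proof.* (i) The covering argument gives the bound (4.1) on $R$ uniformly for large $k$. The Poisson processes converge in distribution, and as in Step 2 so do their cells, in the Hausdorff metric. We have $|G(K,v)|\le2R|v|\sup|\phi|$. The function $G$ is jointly continuous, by dominated convergence in the first integral of (3.1). Uniform integrability now gives the assertion.

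(ii) Suppose $|b|\le1$. Split the process into independent parts belonging to $\mu/2$ and $(1/2+\theta b)\mu$. Let $R'$ be the outer radius of the cell of the first part. Given that part, the second matters only on the set $E=\{|s|\le MR'\}$. Its likelihood ratio there, relative to $\theta=0$, is

$$\exp\Big\{-\theta\int_Eb(v)\,\mu(dv)\,ds\Big\}\prod_{(v_i,s_i)\in E}\{1+2\theta b(v_i)\}.$$

This is entire in $\theta$. Its maximum modulus on the complex disc $|\theta|\le\delta$ has conditional mean at most $e^{M\delta R'}$. The quantity $\int G(K,v)(1+\theta b)\,d\mu$ has modulus at most $MR'$. For small $\delta$, the bound $R'e^{M\delta R'}$ is integrable by (4.1), so the expectation of the product is holomorphic. ∎

We now study the measures (3.2). For $L_1,L_2>0$ and $\alpha,\beta\ge0$, let

$$H(\alpha,\beta)=\{u\in[0,L_1]\times[0,L_2]:\ \alpha\le u_1+u_2\le L_1+L_2-\beta\}.$$

This is a rectangle with two opposite corners removed. Put $\tau_j(\alpha,\beta)=|H|\,G(H,n_j)$, with value $0$ if $|H|=0$. The joint effect of the corners is

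$$\Delta\tau_j(\alpha,\beta)=\tau_j(\alpha,\beta)-\tau_j(\alpha,0)-\tau_j(0,\beta)+\tau_j(0,0).$$

Define

$$D_j(L_1,L_2,\varepsilon)=\int_0^\varepsilon\Delta\tau_j(\alpha,\varepsilon-\alpha)\,d\alpha\qquad(\varepsilon>0),$$

and $D_j=0$ for $\varepsilon\le0$. For $\chi\in C_c^\infty((0,\infty)^2)$, write $D_j[\chi](\varepsilon)=\iint\chi D_j\,dL_1dL_2$.

LEMMA 3. *If $C(\mu_\lambda)$ does not depend on $\lambda$, then for each $\chi$ and almost all small $\varepsilon>0$,*

$$D_3[\chi](\varepsilon)=\sum_{j=1}^2\Big\{D_j[\chi](\varepsilon)-\int_0^\varepsilon D_j[\partial_j\chi](\varepsilon')\,d\varepsilon'\Big\}. \tag{4.4}$$

*Proof.* The cell is $\{u:-\xi_j\le n_j\cdot u\le L_j-\xi_j,\ j=1,2,3\}$. The three pairs $(L_j,\xi_j)$ are independent, $L_j$ has density $\lambda_j^2L_je^{-\lambda_jL_j}$, and $\xi_j$ is conditionally uniform on $[0,L_j]$. Put

$$\varepsilon=L_1+L_2-L_3,\qquad a=\xi_1+\xi_2-\xi_3.$$

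After translation by $(\xi_1,\xi_2)$, the cell is $H(a_+,(\varepsilon-a)_+)$. Given $L=(L_1,L_2,L_3)$, the density of $a$ is the area of this set divided by $L_1L_2L_3$. Hence

$$C(\mu_\lambda)=(\lambda_1\lambda_2\lambda_3)^2\sum_{j=1}^3\lambda_j\int_{(0,\infty)^3} e^{-\lambda\cdot L}N_j(L)\,dL,$$

where

$$N_j(L)=\int_{\mathbf R}\tau_j(a_+,(\varepsilon-a)_+)\,da,\qquad |N_j|\le L_jL_1L_2L_3\sup|\phi|.$$

Let $c_0$ be the constant value of $C(\mu_\lambda)$, and extend $N_j$ by zero outside the positive orthant. The Laplace transform of $\sum_j\partial N_j/\partial L_j$ is then $c_0(\lambda_1\lambda_2\lambda_3)^{-2}$. By uniqueness,

$$\sum_{j=1}^3\frac{\partial N_j}{\partial L_j}=c_0L_1L_2L_3 \tag{4.5}$$

in the sense of distributions on $(0,\infty)^3$.

Splitting the integral for $N_j$ at $0$ and $\varepsilon$ gives, for either sign of $\varepsilon$,

$$N_j=N_j^0+D_j,\qquad N_j^0=\int_0^\infty\{\tau_j(a,0)+\tau_j(0,a)\}\,da-\varepsilon\tau_j(0,0).$$

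The functions $N_j^0$ satisfy (4.5) where $L_3>L_1+L_2$, because the $D_j$ vanish there. They are affine in $L_3$. After testing against $\chi(L_1,L_2)$, both sides of their equation are affine functions of $L_3$ which agree for large $L_3$. So the $N_j^0$ satisfy (4.5) on the whole orthant.

Subtracting, and passing to the coordinates $(L_1,L_2,\varepsilon)$, we find

$$\partial_\varepsilon D_3=\sum_{j=1}^2(\partial_\varepsilon+\partial_j)D_j .$$

Test against $\chi$ and integrate from negative $\varepsilon$, where all terms vanish. This gives (4.4). ∎

LEMMA 4. *If $C(\mu_\lambda)$ does not depend on $\lambda$ and $\int_0^1\phi=\phi(0+)$, then $\phi=0$ almost everywhere.*

*Proof.* Write $\phi=b+\phi_0$ on $(0,1)$, where $b=\phi(0+)$. Then $\phi_0(0+)=0$ and $\int_0^1\phi_0=0$. Throughout, $(L_1,L_2)$ ranges over a compact subset of $(0,\infty)^2$ and $\alpha+\beta=\varepsilon<\min(L_1,L_2)$. All estimates are uniform as $\varepsilon\to0$. Put

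$$S=L_1L_2,\qquad A=|H(\alpha,\beta)|=S-(\alpha^2+\beta^2)/2.$$

*Step 1: The directions $n_1$ and $n_2$.* The constant $b$ contributes $bL_1A$ to $\tau_1$, and therefore nothing to $\Delta\tau_1$. To treat $\phi_0$, consider the vertical chord of $H$ which has area $y$ to its left. Its reciprocal length is

$$\frac1{L_2}+\omega_\alpha(y)+\omega_\beta(A-y),\qquad\omega_\alpha(y)=\Big[\{(L_2-\alpha)^2+2y\}^{-1/2}-\frac1{L_2}\Big]_+ .$$

In (3.1), $Q'(z)$ is $A$ times this quantity at $y=Az$. Since $\phi_0$ is symmetric with integral zero, its contribution to $\tau_1$ is $\Gamma_\alpha(A)+\Gamma_\beta(A)$, where

$$\Gamma_\alpha(A)=A^2\int_0^1\phi_0(z)\,\omega_\alpha(Az)\,dz,\qquad\Gamma_0=0.$$

Consequently

$$\Delta\tau_1=\{\Gamma_\alpha(A)-\Gamma_\alpha(A+\beta^2/2)\}+\{\Gamma_\beta(A)-\Gamma_\beta(A+\alpha^2/2)\}.$$

The function $\omega_\alpha$ has a bounded Lipschitz constant and vanishes for $y\ge L_2\alpha$. Thus $\partial_A\{A^2\omega_\alpha(Az)\}$ is $O(\varepsilon)$ and vanishes for $z>M\varepsilon$. Near $S$, the Lipschitz constants of $\Gamma_\alpha$ and $\Gamma_\beta$ are therefore at most

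$$M\varepsilon\int_0^{M\varepsilon}|\phi_0(z)|\,dz=o(\varepsilon^2).$$

It follows that $\Delta\tau_1=o(\varepsilon^4)$ and $D_1=o(\varepsilon^5)$. The same holds for $D_2$. By Lemma 3, for every $\chi$,

$$D_3[\chi](\varepsilon)=o(\varepsilon^5) \tag{4.6}$$

as $\varepsilon\downarrow0$ outside a null set.

*Step 2: The direction $n_3$.* Suppose $r=L_2/L_1<1$. For a uniform point of the full rectangle, the quantile function of $u_1+u_2$ has derivative $\sqrt S\,k_r(z)$, where

$$k_r(z)=\min\{2z,\,2(1-z),\,r\}^{-1/2}.$$

Cutting the corners removes the fractions $a_1=\alpha^2/(2S)$ and $a_2=\beta^2/(2S)$ from the two ends of this distribution. Hence

$$\tau_3=S^{3/2}(1-a_1-a_2)^2\int_0^1\phi(z)\,k_r\big(a_1+(1-a_1-a_2)z\big)\,dz .$$

Let $k$ be any smooth function, symmetric about $1/2$, with compact support in $(0,\frac12)\cup(\frac12,1)$. Put $\zeta(r)=r^{3/2}k'(r/2)$ for $0<r<1$, so that $\zeta\in C_c^\infty(0,1)$. Integration by parts gives

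$$\int_0^1\zeta'(r)k_r(z)\,dr=\frac12\int_0^{2\min(z,1-z)}k'(r/2)\,dr=k(z).$$

Choose $\chi$, supported in $\{L_2<L_1\}$, so that

$$\chi\,dL_1dL_2=\chi_0(S)\zeta'(r)\,dS\,dr,$$

where $\chi_0\in C_c^\infty(0,\infty)$ is nonnegative and not identically zero. Integration over $r$ then replaces $\tau_3$ by $S^{3/2}J(a_1,a_2)$, where

$$J(a_1,a_2)=(1-a_1-a_2)^2\int_0^1\phi(z)\,k\big(a_1+(1-a_1-a_2)z\big)\,dz .$$

The function $J$ is smooth, although $\phi$ need not be. Its mixed derivative at the origin is

$$J_{12}=\int_0^1\phi\,\{2k-2(1-2z)k'-z(1-z)k''\}\,dz=-\int_0^1\phi\,\{z(1-z)k\}''\,dz .$$

Now $\Delta J=a_1a_2\{J_{12}+O(\varepsilon^2)\}$ and $\int_0^\varepsilon\alpha^2(\varepsilon-\alpha)^2d\alpha=\varepsilon^5/30$. Thus

$$D_3[\chi](\varepsilon)=\frac{\varepsilon^5J_{12}}{120}\int\chi_0(S)S^{-1/2}\,dS+O(\varepsilon^7).$$

By (4.6), $J_{12}=0$. Since $\phi$ is symmetric and $z(1-z)k$ is an arbitrary test function on $(0,\frac12)$, we have $\phi''=0$ there in the sense of distributions. Hence $\phi=b+b'\min(z,1-z)$ almost everywhere. The condition $\int_0^1\phi=b$ gives $b'=0$.

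*Step 3: The constant.* For $\phi=b$ we have $\tau_3=bA(L_1+L_2-\alpha-\beta)$. It follows that

$$\Delta\tau_3=\tfrac12b\,\alpha\beta(\alpha+\beta),\qquad D_3=b\varepsilon^4/12.$$

Applying (4.6) with $\iint\chi\ne0$ gives $b=0$. ∎

We can now prove the theorem. Lemma 1 gives the assertions about the limit. For a separable machine, invariance reduces $\mu_p$ to the direct sum of $d$ copies of $\delta_1$, which proves (a).

In (b), statement 3 implies $C_\ell(p)=cd$ by (3.1) and Lemma 1. So 3 implies 1, and 1 clearly implies 2. The ratio of two input densities is bounded, so Lemma 2(ii) shows that $C_\ell$ is analytic along the segment joining them. Hence 2 implies 1.

It remains to deduce 3 from 1. Since $h(0+)=0$ and $\int_0^1h=1/2$, we may subtract a multiple of the entropic loss so that $\int_0^1\phi=\phi(0+)$. Statement 1 still holds, and we must show that $\phi=0$ almost everywhere.

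Choose a basis $v_1,\dots,v_d$ among the vectors $v(x)$. As the machine is coupled, there is another such vector $v_{d+1}=\sum_jc_jv_j$ with at least two nonzero coefficients, say $c_1$ and $c_2$. By concentrating $p$ near the corresponding points of $B$, every measure $\sum_{j\le d+1}\lambda_j\delta_{v_j}$ with positive weights is obtained as a weak limit of multiples of measures $\mu_p$. By Lemma 2(i), $C$ has the same value at all these measures.

Let $e_1,\dots,e_d$ be the standard basis and let $\eta>0$. Apply the linear map which sends $c_1v_1$ to $e_1$, $c_2v_2$ to $e_2$, and $v_j$ to $\eta e_j$ for $3\le j\le d$. Since the weights were arbitrary, invariance shows that $C$ has one and the same value at all the measures

$$\lambda_1\delta_{e_1}+\lambda_2\delta_{e_2}+\lambda_3\delta_{e_1+e_2+\eta\sum_{j\ge3}c_je_j}+\sum_{j=3}^d\delta_{e_j}.$$

Let $\eta\to0$. By Lemma 2(i) and additivity, $C(\mu_\lambda)$ does not depend on $\lambda$. Lemma 4 completes the proof. ∎

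*Proof of Corollary 1.* For a proper loss, $\phi$ is an infimum of affine functions, so it is concave and continuous on $(0,1)$. The theorem gives $\phi=ch$ everywhere, with $c\ge0$. The line $z\mapsto z\ell(z')+(1-z)\ell(1-z')$ supports $ch$ at $z'$ and is therefore its tangent. Its value at $z=1$ is

$$\ell(z')=c\{h(z')+(1-z')h'(z')\}=-c\log z'.$$

Conversely, these losses are proper and have coefficient $cd$. ∎

*Proof of Corollary 2.* The probability of error of a voting rule is the loss $\ell=1-g$, for which

$$\phi(z)=z+(1-2z)g(z).$$

This tends to $1/2$ as $z\to1/2$. Thus $\phi=ch$ almost everywhere forces $c=1/(2\log2)$ and $g=g^*$ almost everywhere.

Conversely, $g^*$ is continuous, $g^*(1)=1$, and $g^*(z)+g^*(1-z)=1$. For $z<1/2$, concavity gives $z\le h(z)/(2\log2)\le1/2$, so $0\le g^*(z)\le1/2$. Hence $g^*$ is a voting rule with $\phi=h/(2\log2)$, and the theorem applies. ∎

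*Proof of Corollary 3.* Take the perceptron with two parameters. Along each segment of input densities, $(C_{\ell_1},\dots,C_{\ell_k})$ traces an analytic curve. The velocity vectors at interior points of these segments span $\mathbf R^k$. Otherwise a nontrivial combination of the losses would have a constant coefficient, contrary to the theorem. Choose $k$ independent velocity vectors, with their curves.

Place $k$ such perceptrons, with separate parameters, on regions with disjoint closures. This gives a regular machine with $2k$ parameters, whose coefficient vector is the sum of those of its parts. Let each part move along one of the chosen curves. By the inverse function theorem, the sum covers a ball.

Finally, combine $\lfloor d/(2k)\rfloor$ copies of this machine in the same way, and use thresholds for the remaining parameters. The radius of the ball is multiplied by $\lfloor d/(2k)\rfloor\ge d/(4k)$. ∎

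## 5. CONCLUDING REMARKS

The law $d/t$ characterizes the entropic loss. A single coupled machine, under arbitrarily small changes of its input density, distinguishes the multiples of the entropy from all other uncertainty functions. No differentiability, monotonicity or convexity of the loss is needed.

One case is classical in geometric terms. For the loss $1\{z<1\}$, the coefficient $C(\mu)$ is the mean number of facets of $K$. In the plane it is $4$ for two directions and $\pi^2/2$ for isotropic lines (see Schneider & Weil, 2008, chap. 10). The theorem shows that such dependence on the directions occurs for every non-entropic uncertainty function.

The constant $1/(2\log2)$ is familiar from the upper bounds of Haussler, Kearns, and Schapire (1994) and from the randomized prediction rules of Cesa-Bianchi et al. (1997). Corollary 2 shows that the rule which turns the information bound into an equality is the only universal voting rule. Universality has a cost, since $2z(1-z)\le h(z)/(2\log2)$ and the Gibbs algorithm is asymptotically at least as accurate.

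The results concern losses and rules which depend on the posterior probability of a label. They do not cover algorithms which use the shape of the admissible set in other ways. For example, the solution of a fully supported random convex program violates a new constraint with mean probability $d/(t+1)$ under every distribution (Campi & Garatti, 2008). A classification of all algorithms with a universal learning curve remains open.
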